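# The Possible Rates of Asymptotic Active Learning

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine which functions of $\epsilon$ can be the optimal label complexity of noise-free active learning of a VC class under a fixed, known distribution, when constants may depend on the target and the upper and lower bounds must match at all small $\epsilon$. To each function $f$ we attach a number $\lambda(f)$, the load of an associated scheduling problem. The function occurs in VC dimension at most $d$ if $\lambda(f)<d$, and it does not if $\lambda(f)>d$. In particular, no power law $\epsilon^{-\beta}$ ever occurs. A function that grows by at most a constant factor when $\epsilon$ is halved occurs if and only if it is at most $\exp(O(\sqrt{\log(1/\epsilon)}))$.

## 1 Introduction

An active learner has access to plentiful unlabeled data and chooses the examples whose labels it pays for. In the worst case this freedom is often worthless. Even for intervals on the line, $\Omega(1/\epsilon)$ labels are needed to guarantee error $\epsilon$ [6, 10].

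Balcan, Even-Dar, Hanneke, Kearns, Mansour and Wortman [1] observed that such bounds often measure the cost of verifying a classifier rather than the cost of finding one. In their *PAC-asymptotic model*, the class $C$ and the distribution $D$ are fixed, and constants may depend on the target. Many natural problems then need only $\mathrm{polylog}(1/\epsilon)$ labels. They also built a class of paths in a rapidly branching tree that needs $\Omega(\epsilon^{-1/2})$ labels along a sequence of accuracies. They regarded such examples as contrived, and they proposed a study of the rates between polylogarithmic and linear.

In this work we ask which rates exist, and whether a hard problem is necessarily as irregular as that tree. Call $f$ the *exact rate* of $(C,D)$ if some learner achieves $f$ on every target, and every learner needs $f$ on some target at all small $\epsilon$. Both statements are up to constant factors in the accuracy and in the number of labels. Our results are the following.

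1. **A classification.** We read the jumps of $f$ as jobs with lengths and deadlines, and let $\lambda(f)$ be the asymptotic number of machines needed to schedule them. Then $f$ is the exact rate of a pair of finite VC dimension if and only if $\lambda(f)<\infty$. Dimension $d$ suffices if $\lambda(f)<d$, and it does not suffice if $\lambda(f)>d$ (Theorem 3.3).

2. **A speed-up theorem for every pair.** For any pair of VC dimension at most $d$, any learner can be replaced by one that is never worse, up to constants, and whose label complexity on each target has load at most $d$ (Theorem 3.1). The pair need not have an exact rate.

3. **A gap.** If an exact rate of a VC class satisfies $f(\epsilon/2)=O(f(\epsilon))$, then it is at most $\exp(O(\sqrt{\log(1/\epsilon)}))$. Every rate below this threshold occurs in VC dimension at most one (Theorem 6.1). Any slower exact rate therefore has cliffs, at which halving the error multiplies the number of labels by an unbounded factor. For polynomial rates we find the sharp amount of oscillation that is forced (Theorem 6.2).

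All of these results concern the realizable case with a fixed confidence parameter. As in [1], learners may depend on $D$ and may use unlimited unlabeled data and computation. It matters that lower bounds are required at *all* small $\epsilon$. The tree of [1] meets $\epsilon^{-1/2}$ only at isolated scales, and our results show that this is unavoidable.

In previous work, Balcan, Hanneke and Wortman Vaughan [2] proved that $o(1/\epsilon)$ labels always suffice for VC classes, and that no fixed $o(1/\epsilon)$ bound holds for all pairs. Hanneke [8] removed the learner's dependence on $D$. Following the theory of universal learning [4], Hanneke, Karbasi, Moran and Velegkas [9] sorted concept classes into four types, according to the best rate achievable under all distributions, with lower bounds at infinitely many sample sizes. These results describe an upper envelope of the learning curves. Ours describe the shapes that an optimal curve for a single pair can take below that envelope. We credit the techniques we borrow where they are used.

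## 2 The PAC-Asymptotic Model

Let $C$ be a class of functions from $X$ to $\{-1,1\}$, and let $D$ be a distribution on $X$. We make the usual assumption that all sets and events considered are measurable. For a target $h^*\in C$, write $\mathrm{err}(h)=\Pr_{x\sim D}[h(x)\ne h^*(x)]$. Throughout, $d$ is a positive integer, $\log$ has base 2, and $\delta\in(0,1)$ is fixed.

A *learner* may depend on $C$, $D$ and $\delta$. It receives a budget $n$ and an unlimited sequence of independent draws from $D$. It requests at most $n$ labels and outputs a classifier, which need not lie in $C$. By discarding unlabeled points, it can sample from $D$ conditioned on any set of positive mass.

**Definition 1** *The label complexity $S_A(\epsilon,h^*)$ of a learner $A$ is the least integer $n_0\ge1$ such that, with every budget $n\ge n_0$, its output has error at most $\epsilon$ with probability at least $1-\delta$. It is $\infty$ if there is no such integer.*

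This is the formalization of the model given in [2].

A *rate* is a nonincreasing function $f:(0,1]\to[1,\infty)$. We write $f\preceq g$ if, for some $\gamma\ge1$, we have $f(\epsilon)\le\gamma\, g(\epsilon/\gamma)$ for all small $\epsilon$. We write $f\asymp g$ if also $g\preceq f$. A rate is *doubling* if $f(\epsilon/2)=O(f(\epsilon))$. For doubling rates, $\preceq$ and $\asymp$ are the usual $O$ and $\Theta$.

**Definition 2** *The pair $(C,D)$ has exact rate $f$ if (i) some learner $A$ satisfies $S_A(\cdot,h^*)\preceq f$ for every $h^*\in C$, and (ii) every learner $A$ satisfies $f\preceq S_A(\cdot,h^*)$ for some $h^*\in C$.*

We use two standard tools.

**Passive learning.** For a class of VC dimension at most $d$, the one-inclusion predictor [11], trained on $N$ random labeled examples, has expected error at most $2d/N$. This holds for every distribution and every target in the class. We call it *the passive learner*.

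**Selection** (see [2, 8]). Given $M$ classifiers, $O(M^2\log(2M/\delta))$ labels suffice to select one whose error is at most three times the smallest, with probability at least $1-\delta/2$. For each pair that disagrees on positive mass, estimate to within $1/8$ the fraction of the disagreement region on which each member is wrong. Discard every classifier with an estimate above $5/8$. If all estimates are accurate, the best classifier survives, and any survivor is wrong on at most $3/4$ of its disagreement with the best one. Output a survivor, or any of the $M$ classifiers if none survives.

## 3 A Scheduling View of Rates

For intuition, suppose that exactly one of $2^a$ regions is positive, and that each region has mass $2^{-e}$. Finding the positive region costs about $2^a$ labels, and it must be found once $\epsilon<2^{-e}$. We regard this search as a job of length $a$ with deadline $e$.

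**Definition 3** *A job list $J=((a_j,e_j))_{j\ge1}$ consists of two strictly increasing sequences of positive integers. Its staircase is the rate*
$$f_J(\epsilon)=2^{a_j}\quad\text{for }2^{-e_{j+1}}<\epsilon\le2^{-e_j},$$
*with $f_J(\epsilon)=1$ for $\epsilon>2^{-e_1}$. The slack of job $j$ is $b_j=e_j-a_j$. Let $w_j(t)$ be the length of $[b_j,e_j]\cap[0,t]$, and put*
$$W_J(t)=\sum_jw_j(t),\qquad \mathrm{load}(J)=\limsup_{t\to\infty}\frac{W_J(t)}t .$$
*The load of an unbounded rate $f$ is $\lambda(f)=\inf\{\mathrm{load}(J):f_J\asymp f\}$. A bounded rate has load $0$.*

When the slacks are nonnegative, $W_J(t)$ is the amount of work that must be done by time $t$ if every job is to meet its deadline. The inequality $W_J(t)\le dt$ is the classical condition for preemptive scheduling on $d$ machines [12].

As an example, the tree of [1], with geometrically decreasing level masses, corresponds to $e_j=2a_j$ and $a_{j+1}=2a_j+O(1)$. Its intervals $[a_j,2a_j]$ essentially tile the line, so this list has load $1$.

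### 3.1 Main Results

**Theorem 3.1** *Let $C$ have VC dimension at most $d$, let $D$ be any distribution, and let $A$ be any learner. There are a learner $B$ and a constant $c=c(d,\delta)$ such that, for every $h^*\in C$, the function $S_B(\cdot,h^*)$ is finite,*
$$S_B(\epsilon,h^*)\le c\,S_A(\epsilon/3,h^*)\ \text{ for all }\epsilon,\qquad\text{and}\qquad\lambda\big(S_B(\cdot,h^*)\big)\le d .$$

**Theorem 3.2** *If $f$ is a rate with $\lambda(f)<d$, then some pair of VC dimension at most $d$, on a countable instance space, has exact rate $f$.*

These are proved in Sections 4 and 5. Together they give the classification.

**Theorem 3.3** *A rate $f$ is the exact rate of a pair of VC dimension at most $d$ if $\lambda(f)<d$, and only if $\lambda(f)\le d$. Hence the exact rates of VC classes are precisely the rates of finite load.*

**Proof:** The first assertion is Theorem 3.2. For the second, take $A$ from part (i) of Definition 2, take $B$ from Theorem 3.1, and apply part (ii) to $B$. This gives a target with $f\preceq S_B(\cdot,h^*)\preceq S_A(\cdot,h^*)\preceq f$. Equivalent rates have the same load, so $\lambda(f)\le d$. ▮

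### 3.2 Two Lemmas on Job Lists

Write $z_+=\max(z,0)$, and let $\nu(t)$ be the number of jobs with $b_j\le t$.

**Lemma 3.4** *Suppose that, for constants $\kappa,\mu\ge0$ and all large integers $t$,*
$$\sum_j\big(w_j(t)-\kappa\log t\big)_+\le\mu t+O(1).$$
*Then $\nu(t)=O(\sqrt t)$ and $\mathrm{load}(J)\le\mu$. In particular, every list of finite load has $\nu(t)=O(\sqrt t)$, and so $b_j\to\infty$.*

**Proof:** Since $a_j,e_j\ge j$, a job with $b_j\le t$ has $w_j(2t)\ge\min(j,t)$. The hypothesis at $2t$ therefore gives
$$\sum_{l=1}^{\nu(t)}\big(\min(l,t)-\kappa\log 2t\big)_+=O(t),$$
which forces $\nu(t)=O(\sqrt t)$. Only these $\nu(t)$ jobs contribute to $W_J(t)$. Hence $W_J(t)\le\mu t+O(\sqrt t\log t)$. ▮

**Lemma 3.5** *Let $f$ be an unbounded rate, let $a(t)=\lfloor\log f(2^{-t})\rfloor$, and let $G$ be a positive integer. There is a list with $f_J\asymp f$ such that, for all $j$,*
$$a_j=a(e_j)\ge Gj\qquad\text{and}\qquad a_{j+1}\ge a(e_j+G)+G .$$

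**Proof:** Let $t_1$ be the least positive integer with $a(t_1)\ge G$. Given $t_j$, set
$$e_j=\begin{cases}t_j+G&\text{if }a(t_j+2G)<a(t_j+G)+G,\\ t_j&\text{otherwise.}\end{cases}$$
Put $a_j=a(e_j)$, and let $t_{j+1}$ be the least integer with $a(t_{j+1})\ge a(e_j+G)+G$. The displayed inequalities of the lemma hold, and $f_J\le f$.

Now let $t$ be an integer with $t_j\le t<t_{j+1}$. In the first case, $a(t)<a_j+2G$ and $e_j\le t+G$. In the second case, $t_{j+1}\le t_j+2G$, so $e_{j+1}\le t+3G$, while $a(t)\le a_{j+1}$. In both cases $f(2^{-t})\le2^{2G}f_J(2^{-t-3G})$. Thus $f\preceq f_J$. ▮

## 4 Speeding Up an Arbitrary Learner

In this section we prove Theorem 3.1. The learner will make guesses that it cannot verify. If it is still inaccurate at the point of its learning curve corresponding to job $j$, then one of these guesses is wrong. A better classifier, found later, exposes a counterexample. That counterexample divides a potential by roughly $2^{w_j(t)}$. The potential starts at about $2^{dt}$, and this bounds the load.

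### 4.1 The Potential

For $V\subseteq C$, let $\rho_k(V)$ be the probability that $V$ realizes all $2^k$ labelings of $k$ independent draws from $D$. Here $\rho_0(V)=1$ if $V$ is nonempty, and $\rho_0(\emptyset)=0$. For an integer $t\ge1$, put
$$\Phi_t(V)=\sum_{k=0}^d2^{tk}\rho_k(V).$$

Shattering probabilities were introduced to active learning by Hanneke [8], and were used for prediction with abstention in [7]. The weighted sum $\Phi_t$, and inequality (2) below, are due to Blanchard, Edelman, Goel, Narayanan and Yu [3]. The idea of spending queries so that each counterexample becomes more informative appears in [5].

The potential is monotone in $V$. For nonempty $V$,
$$1\le\Phi_t(V)\le2^{dt+1}.\tag{1}$$
Write $V^{x,y}=\{h\in V:h(x)=y\}$. For nonempty $V$, there is a function $u\ge0$ such that
$$\Phi_t(V^{x,1})+\Phi_t(V^{x,-1})\le(1+u(x))\,\Phi_t(V),\qquad \mathbb E_{x\sim D}\,u(x)\le2^{-t}.\tag{2}$$
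To see this, consider a tuple $z$. If either restriction shatters $z$, then $V$ does. If both do, then $V$ shatters $(z,x)$. We may therefore take
$$u(x)=\Phi_t(V)^{-1}\sum_{k=0}^d2^{tk}\Pr_{z\sim D^k}[V\text{ shatters }(z,x)].$$
Its mean is $\Phi_t(V)^{-1}\sum_k2^{tk}\rho_{k+1}(V)$, which is at most $2^{-t}$ because $\rho_{d+1}(V)=0$.

### 4.2 The Procedure

The procedure $P(i)$ maintains a list $L$ of classifiers and a list of *records*, both initially empty. It also maintains a version space $V_t$ for each $t\ge1$, initially $C$. Every subroutine uses fresh unlabeled data and fresh randomness. For each stage $s=1,\dots,i$, it performs three steps.

1. **Collect.** Add to $L$ the output of $A$ with budget $2^s$, and the output of the passive learner on $2^s$ examples. If $s>12$, also add the final list of a new, independent run of $P(s-12)$.

2. **Refute.** For each record $(t,g,R)$ and each $h\in L$, consider the set $\{x\notin R:g(x)\ne h(x)\}$. If it has positive mass, draw one point from it, request the label, and restrict $V_t$ to agree with that label.

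3. **Guess.** For each positive integer $t\le2^{s/10}$, put $N=\lfloor2^s/t^4\rfloor$ and do the following.

   (a) While the set $\{x:\max_y\Phi_t(V_t^{x,y})\le(1-1/N)\Phi_t(V_t)\}$ has positive mass, draw a point from it, request the label, and restrict $V_t$.

   (b) Let $g(x)$ be a label maximizing $\Phi_t(V_t^{x,y})$, and let $r(x)=\min_y\Phi_t(V_t^{x,y})/\Phi_t(V_t)$. For each $k=1,\dots,t$, put $R=\{x:r(x)>2^{-k}\}$ and store the record $(t,g,R)$. Train the passive learner on $N$ examples drawn from $R$. Add to $L$ the classifier that follows it on $R$ and follows $g$ elsewhere. (If $D(R)=0$, add $g$.)

The target is never removed from any $V_t$.

Let $M(i)$ be the largest possible length of $L$ in $P(i)$, and let $Q(i)$ be the largest possible number of label requests. Set both to $0$ for $i\le0$. Then
$$M(i)\le M(i-1)+M(i-12)+2+2^{i/5}.$$
Since $2^{-1/4}+2^{-3}<1$, induction gives $M(i)=O(2^{i/4})$.

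There are at most $M(s)$ records in stage $s$, so Step 2 costs $O(2^{s/2})$ labels. By (1), Step 3(a) costs at most $N(dt+1)$ labels for each $t$. Step 3(b) costs at most $Nt$. Summing over $t$ gives
$$Q(i)\le Q(i-1)+Q(i-12)+O(d2^i),$$
and so $Q(i)=O(d2^i)$.

Choose an integer $c_1=c_1(d,\delta)$ such that running $P(i)$ and then selecting from $L$ costs at most $c_12^i$ labels. With budget $n$, **the learner $B$** does this for the largest $i$ with $c_12^i\le n$. If $n<2c_1$, it outputs a fixed classifier.

### 4.3 The Label Complexity of $B$

Fix the target. Since $P(i)$ is an initial segment of $P(i+1)$, we may consider a single infinite run. Let $\xi_i$ be the smallest error in $L$ after stage $i$, and define
$$i(\epsilon)=\min\{i\ge1:\Pr[\xi_i\le\epsilon]\ge1/2\},\qquad\sigma(\epsilon)=2^{i(\epsilon)}.$$
These are finite because of the passive learner in Step 1. The recursive calls make the transition at $i(\epsilon)$ sharp.

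**Lemma 4.1** *For each $\eta\in(0,1)$ there is an integer $G_0(\eta)$, depending only on $\eta$, such that for all $\epsilon$ and all $i\ge1$,*
$$\Pr[\xi_i\le\epsilon]\ge1-\eta\ \text{ if }i\ge i(\epsilon)+G_0,\qquad\Pr[\xi_i\le\epsilon]\le\eta\ \text{ if }i\le i(\epsilon)-G_0 .$$

**Proof:** Stages $i+13,\dots,i+12+m$ import $m$ independent runs, each of which contains a run of $P(i)$. Hence
$$\Pr[\xi_{i+12+m}>\epsilon]\le\Pr[\xi_i>\epsilon]^m.$$
Choose $m$ with $2^{-m}\le\eta$ and $(1-\eta)^m\le1/2$, and put $G_0=m+13$. Taking $i=i(\epsilon)$ gives the first claim. For the second, $\Pr[\xi_i\le\epsilon]>\eta$ implies $i(\epsilon)\le i+12+m<i+G_0$. ▮

The first half of the lemma and the selection guarantee give
$$S_B(\epsilon,h^*)\le c_12^{G_0(\delta/2)}\sigma(\epsilon/3).$$
Since $B$ outputs a member of $L$, the second half, with $\eta=(1-\delta)/2$, gives $S_B(\epsilon,h^*)\ge2^{-G_0(\eta)}\sigma(\epsilon)$. Thus $S_B(\cdot,h^*)\asymp\sigma$.

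Next, suppose that $2^s\ge S_A(\epsilon,h^*)$ and $\delta^m\le1/2$. With probability at least $1/2$, one of the runs of $A$ in stages $s,\dots,s+m$ has error at most $\epsilon$. Hence $\sigma(\epsilon)\le2^{m+1}S_A(\epsilon,h^*)$. This proves the first inequality of Theorem 3.1. It remains to bound $\lambda(\sigma)$.

### 4.4 Bounding the Load

We may assume that $\sigma$ is unbounded. Fix $\eta\in(0,1/4)$ and let $G_0=G_0(\eta)$. Choose an integer $G\ge2G_0+1$ with $2^{-G}\le\eta/2$, and let $J$ be the list given by Lemma 3.5 for $\sigma$ and $G$.

Put $\epsilon_j=2^{-e_j}$ and $s_j=a_j-G_0\ge1$. Then
$$s_j=i(\epsilon_j)-G_0,\qquad s_{j+1}-1\ge i(2^{-G}\epsilon_j)+G_0.$$
By Lemma 4.1,
$$\Pr[\xi_{s_j}>\epsilon_j]\ge1-\eta,\qquad\Pr[\xi_{s_{j+1}-1}\le\eta\epsilon_j/2]\ge1-\eta.\tag{3}$$

Fix an integer $t\ge2$. Let $Z_j$ be the value of $\Phi_t(V_t)$ at the end of stage $s_j$, and put
$$\kappa=10+G_0+\log(d/\eta),\qquad k_j=\lfloor w_j(t)-\kappa\log t\rfloor .$$

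**Lemma 4.2** *If $k_j\ge1$, then $Z_{j+1}\le2^{-k_j}Z_j$ with probability at least $1-4\eta$.*

**Proof:** Write $k=k_j$. Since $w_j(t)\le\min(t,\,a_j,\,t-b_j)$, we have
$$k\le t,\qquad2^k\le2^{a_j}t^{-\kappa},\qquad2^{k-t}\le2^{a_j}\epsilon_jt^{-\kappa}.\tag{4}$$
Also $s_j\ge\kappa\log t-G_0\ge10\log t$. So Step 3 of stage $s_j$ treats this $t$ and this $k$, with
$$N\ge2^{a_j-G_0-1}t^{-4}\ge2^{k+1}.$$
Let $(t,g,R)$ be the record it stores, and let $V$ be the version space $V_t$ at that time. Then $\Phi_t(V)=Z_j$.

After Step 3(a), almost every $x$ has a label that retains more than a $1-1/N$ fraction of the potential. By (2), $r(x)\le u(x)+1/N$ almost everywhere. Hence $u>2^{-k-1}$ almost everywhere on $R$, and Markov's inequality gives $D(R)\le2^{k+1-t}$.

By (4), the expected mass of the errors inside $R$ of the classifier added to $L$ is at most
$$D(R)\,\frac{2d}N\le d\,2^{G_0+3}\,t^{4-\kappa}\epsilon_j\le\frac{\eta\epsilon_j}2 .$$
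So this mass is at most $\epsilon_j/2$ with probability at least $1-\eta$. Combining this with (3), both of the following hold at the end of stage $s_{j+1}-1$ with probability at least $1-3\eta$:

- the guess $g$ errs on mass more than $\epsilon_j/2$ outside $R$;
- some $h\in L$ has error at most $\eta\epsilon_j/2$.

Condition on such a history. In stage $s_{j+1}$, Step 2 draws a point $x$ from $\{x\notin R:g(x)\ne h(x)\}$. The part of this set on which $g$ is wrong has mass at least $(1-\eta)\epsilon_j/2$. The rest has mass at most $\eta\epsilon_j/2$. So $g(x)\ne h^*(x)$ with probability at least $1-\eta$.

In that case $V_t\subseteq V^{x,-g(x)}$ from then on. Since $x\notin R$, we get $Z_{j+1}\le r(x)Z_j\le2^{-k}Z_j$. ▮

The sequence $Z_j$ is nonincreasing, so (1) gives $\sum_j\log(Z_j/Z_{j+1})\le dt+1$, with every term nonnegative. Taking expectations and applying Lemma 4.2,
$$(1-4\eta)\sum_j\big(w_j(t)-(\kappa+1)\log t\big)_+\le dt+1 .$$
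This holds for every $t\ge2$, with the same list $J$. By Lemma 3.4, $\mathrm{load}(J)\le d/(1-4\eta)$. Letting $\eta\to0$ gives $\lambda(\sigma)\le d$, which completes the proof of Theorem 3.1. ▮

## 5 Matching Lower Bounds

We now prove Theorem 3.2. A bounded rate is the exact rate of a class with one member, so assume that $f$ is unbounded.

As in the tree of [1], each concept will have one positive point on each of infinitely many levels. In a tree, any one positive point determines all the earlier ones. We will arrange that any $d$ positive points determine all those that precede them. This requirement resembles that of a tree code [13], and we meet it by random linear hashing along a $d$-machine schedule.

Choose a list with $f_J\asymp f$, and $\eta\in(0,1/2)$, such that $\mathrm{load}(J)<(1-2\eta)d$. By Lemma 3.4, the $l$-th smallest slack is $\Omega(l^2)$. Deleting an initial segment of jobs does not increase $W_J$ or change $f_J$ at small $\epsilon$. We may therefore assume that all $b_j\ge2$ and that
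$$W_J(x+1)\le(1-2\eta)\,d\,x\quad\text{for all }x\ge\min_jb_j,\tag{5}$$
$$\zeta:=\sum_j\frac1{b_j}<(d+1)^{-d},\qquad\Big(d+\sqrt{db_j/\eta}\Big)\lceil\log b_j\rceil\le\eta b_j\quad\text{for all }j.\tag{6}$$

### 5.1 The Schedule

Job $j$ consists of $a_j$ unit *tasks*. Its *pointer* is $b_j$ plus the number of its tasks already executed. At each time step $1,2,\dots$, the $d$ unfinished jobs with the smallest pointers each execute one task, with ties broken by index. This is the usual least-slack rule. It is well defined because $b_j\to\infty$.

A job is *idle* at any step at which it executes no task, whether or not it has finished. Let $F_j$ be the step at which job $j$ finishes. Put $T_0=0$ and $T_j=\max_{i\le j}F_i$. *Block $k$* is the set of steps in $(T_{k-1},T_k]$. It may be empty, and otherwise it ends at $F_k$.

**Lemma 5.1** *Every job finishes. Job $j$ is idle in at most $(1-2\eta)b_j$ of the steps $1,\dots,T_j$, and these idle steps lie in at most $d+\sqrt{db_j/\eta}$ blocks.*

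**Proof:** Suppose that job $j$ is unfinished and idle at step $\tau$, having executed $y<\tau$ tasks. Put $x=b_j+y$. At this step, at least $d$ unfinished jobs have pointer at most $x$. The same was then true at every earlier step. So each of the $d\tau$ tasks executed up to step $\tau$ advanced a pointer whose value was at most $x$. There are only $W_J(x+1)$ such tasks, and (5) gives $\tau\le(1-2\eta)(b_j+y)$. It follows that
$$\tau-y\le(1-2\eta)b_j\qquad\text{and}\qquad\tau\le\frac{b_j}{2\eta}.\tag{7}$$

The first inequality bounds the number of idle steps before job $j$ finishes. Hence
$$F_j\le a_j+(1-2\eta)b_j=2\eta a_j+(1-2\eta)e_j.$$
The right side increases with $j$, so it also bounds $T_j$. Therefore job $j$ is idle in $T_j-a_j\le(1-2\eta)b_j$ of the first $T_j$ steps.

The job lengths are distinct, so at most $\sqrt{2d\tau}$ jobs finish by any time $\tau$. By (7), the idle steps of job $j$ before $F_j$ lie in at most $1+\sqrt{db_j/\eta}$ blocks.

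Finally, suppose that block $k\le j$ contains a step after $F_j$. Then $k<j$ and $F_k>F_j$. At step $F_j$, job $k$ has pointer at most $e_k-1$, which is smaller than the pointer $e_j-1$ of job $j$. So job $k$ also executes a task at that step. There are at most $d-1$ such $k$. ▮

### 5.2 The Concept Class

Let $\theta=(\theta_1,\theta_2,\dots)$ with $\theta_j\in\mathbb F_2^{a_j}$, so that $\theta$ assigns one bit to every task. For $k<j$, we use the following notation.

- $U_{jk}$ is the set of tasks executed in block $k$ that belong to jobs of index less than $j$.
- $\ell_{jk}$ is the number of steps of block $k$ at which job $j$ is idle.
- $r_{jk}$ is $\lceil\log b_j\rceil$ if $\ell_{jk}>0$, and is $0$ otherwise.

Given linear maps $H_{jk}:\mathbb F_2^{U_{jk}}\to\mathbb F_2^{\ell_{jk}+r_{jk}}$, define
$$\varphi_j(\theta)=\Big(\theta_j,\ \big(H_{jk}(\theta|_{U_{jk}})\big)_{k<j}\Big).$$
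This is a linear function of $\theta_1,\dots,\theta_j$. By Lemma 5.1 and (6), its number of output bits is at most
$$a_j+(1-2\eta)b_j+\eta b_j=e_j-\eta b_j.\tag{8}$$

**Lemma 5.2** *The maps $H_{jk}$ can be chosen so that, whenever $j_1<\dots<j_d$ and $\varphi_{j_1}(\theta),\dots,\varphi_{j_d}(\theta)$ are all zero, we have $\theta_i=0$ for every $i<j_1$.*

**Proof:** Fix a nonempty block $k$, and choose the maps $H_{jk}$ for $j>k$ independently and uniformly. Let $I=\{j_1<\dots<j_d\}$ with $j_1>k$. Call an assignment $v$ of bits to the tasks of the block *bad for $I$* if

- it vanishes on the tasks of the jobs in $I$,
- it is nonzero on $U_{j_1k}$, and
- $H_{jk}(v|_{U_{jk}})=0$ for all $j\in I$.

Exactly $d$ tasks are executed at each step. So the block has exactly $\sum_{j\in I}\ell_{jk}$ tasks that belong to no job in $I$. If this sum is zero, no assignment is bad. Otherwise, at most $\prod_{j\in I}2^{\ell_{jk}}$ assignments satisfy the first two conditions. Each of them is nonzero on every $U_{jk}$ with $j\in I$, since these sets contain $U_{j_1k}$. It therefore satisfies the third condition with probability $\prod_{j\in I}2^{-\ell_{jk}-r_{jk}}$. So a bad assignment for $I$ exists with probability at most $\prod_{j\in I}2^{-r_{jk}}$.

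At most $d$ jobs have $\ell_{jk}=0$, and the sum of $2^{-r_{jk}}$ over the other jobs is at most $\zeta$. Summing over all sets $I$ that contain at least one of the other jobs gives at most $\zeta(d+\zeta)^{d-1}<1$. We can thus fix the maps for each block so that no assignment is bad for any $I$.

Now suppose that $\varphi_j(\theta)=0$ for all $j\in I$, but $\theta_i\ne0$ for some $i<j_1$. A nonzero bit of $\theta_i$ belongs to a task in some block $k\le i$. The restriction of $\theta$ to that block is bad for $I$, a contradiction. ▮

Define level $j$ to be $X_j=\{j\}\times\mathrm{range}(\varphi_j)$, and let $X=\bigcup_jX_j$. The concept $h_\theta$ is positive exactly at the points $(j,\varphi_j(\theta))$ for $j\ge1$. Let $C$ be the class of all the $h_\theta$.

The distribution $D$ gives each point of $X_j$ mass $2^{-e_j}/Z$, where $Z$ is the normalizing constant. By (8),
$$Z=\sum_j|X_j|2^{-e_j}\le\sum_j2^{-\eta b_j}<\infty .$$

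### 5.3 Proof of Theorem 3.2

**The VC dimension.** Suppose that $d+1$ points are shattered. Some $h_\theta$ is positive on all of them, so they lie on distinct levels $j_0<j_1<\dots<j_d$. Let $h_{\theta'}$ be any concept that is positive on the last $d$ points. Applying Lemma 5.2 to $\theta-\theta'$ gives $\theta_i=\theta'_i$ for all $i\le j_0$. So $h_{\theta'}$ is positive on the first point too, which contradicts shattering.

**The upper bound.** Once $\theta_1,\dots,\theta_{j-1}$ are known, there are $2^{a_j}$ candidates for the positive point of level $j$. Each has positive mass, and requesting their labels reveals $\theta_j$. Let the learner proceed level by level, and output the classifier that is positive only at the positive points it has found. With any budget of at least $2^{a_j+1}$ it completes level $j$, and its error is then at most $2^{1-e_{j+1}}/Z$. Its label complexity on every target is therefore at most $2f_J(Z\epsilon/2)$ for small $\epsilon$.

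**The lower bound.** Fix a learner $A$. Put $c=(1-\delta)/20$ and $n_i=\lfloor c2^{a_i}\rfloor-1$. We consider only those $i$ with $n_i\ge1$.

*Simulation $i$* runs $A$ with budget $n_i$. It answers requests on levels below $i$ according to $h_\theta$, and answers all other requests with $-1$. It thus depends only on $\theta_1,\dots,\theta_{i-1}$. Say that the simulation *touches* a point if it requests its label, or if that point is the only one in $X_i$ on which the output is positive. Let $q_i(x)$ be the probability that $x$ is touched. Then $\sum_xq_i(x)\le n_i+1\le c2^{a_i}$.

We choose $\theta_1,\theta_2,\dots$ in turn. Given $\theta_1,\dots,\theta_{j-1}$, the simulations with $i\le j$ are determined. The $2^{a_j}$ choices of $\theta_j$ give distinct points $x_j=(j,\varphi_j(\theta))$. The average of $q_i(x_j)$ over these choices is at most $c2^{a_i-a_j}\le c2^{i-j}$. Hence some choice satisfies
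$$\sum_{i\le j}2^{(j-i)/2}q_i(x_j)\le c\sum_{l\ge0}2^{-l/2}\le4c .$$
For the resulting target $h_\theta$ and every $i$,
$$\sum_{j\ge i}q_i(x_j)\le4c\sum_{l\ge0}2^{-l/2}\le16c<1-\delta .$$

If simulation $i$ touches none of $x_i,x_{i+1},\dots$, then it coincides with the true run on $h_\theta$, and its output misclassifies a point of $X_i$. This happens with probability greater than $\delta$. So $S_A(\epsilon,h_\theta)>n_i$ whenever $\epsilon<2^{-e_i}/Z$. This holds for all large $i$ with the same target, and hence $f_J\preceq S_A(\cdot,h_\theta)$. ▮

## 6 Doubling and Polynomial Rates

A list of finite load has $b_j\to\infty$, so its staircase is $o(1/\epsilon)$. Theorem 3.1 thus contains the $o(1/\epsilon)$ bound of [2]. Finite load also restricts rates far below $1/\epsilon$, as we now show.

### 6.1 A Gap Theorem

**Theorem 6.1** *A doubling rate $f$ of finite load satisfies $\log f(\epsilon)=O(\sqrt{\log(1/\epsilon)})$. Conversely, every rate satisfying this bound has load $0$. Hence a doubling rate is the exact rate of a pair of finite VC dimension if and only if it satisfies this bound, and VC dimension at most one then suffices.*

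**Proof:** We may assume that $f$ is unbounded. Suppose that $f$ is doubling, and that $f_J\asymp f$ for a list of finite load. Then $f_J$ is doubling too. So the differences $a_{j+1}-a_j$ are bounded, and $a_j=O(j)$. On the other hand,
$$j^2/2\le\sum_{i\le j}\min(a_i,e_i)\le W_J(e_j)=O(e_j).$$
Thus $a_j=O(\sqrt{e_j})$, which is the required bound.

Conversely, suppose that $\log f(2^{-t})\le c\sqrt t$ for all $t\ge1$. The list of Lemma 3.5 has $Gj\le a_j\le c\sqrt{e_j}$. For large $t$, a job with $b_j\le t$ has $e_j\le2t$. There are therefore at most $c\sqrt{2t}/G$ such jobs, each of length at most $c\sqrt{2t}$. So the list has load at most $2c^2/G$. Since $G$ is arbitrary, $\lambda(f)=0$.

The last assertion follows from Theorem 3.3. ▮

**Note:** Combined with Theorem 3.1, this applies to every pair of finite VC dimension and every target. The label complexity of $B$ is either at most $\exp(O(\sqrt{\log(1/\epsilon)}))$, or satisfies $\limsup_{\epsilon\to0}S_B(\epsilon/2,h^*)/S_B(\epsilon,h^*)=\infty$.

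### 6.2 How Much a Polynomial Rate Must Oscillate

For $0<\beta\le1$, define
$$\alpha_d(\beta)=\max_{0\le x\le\beta}x(1-x)^{1/d}.$$
This is always less than $\beta$. It equals $\beta(1-\beta)^{1/d}$ when $\beta\le d/(d+1)$.

**Theorem 6.2** *Let $0<\beta\le1$. If $\lambda(f)\le d$ and $f(\epsilon)\le\epsilon^{-\beta+o(1)}$, then*
$$\liminf_{\epsilon\to0}\frac{\log f(\epsilon)}{\log(1/\epsilon)}\le\alpha_d(\beta).$$
*Conversely, for every $0<\alpha<\alpha_d(\beta)$, some pair of VC dimension at most $d$ has an exact rate $f$ with $\epsilon^{-\alpha}\le f(\epsilon)\le\epsilon^{-\beta}$ for all small $\epsilon$.*

**Proof:** Suppose that the lower limit exceeds some $\alpha'>\alpha_d(\beta)$. By continuity, there are $\beta'>\beta$ and a real $d'>d$ such that $x(1-x)^{1/d'}\le\alpha'$ for all $0\le x\le\min(\beta',1)$. Choose a list with $f_J\asymp f$ and $\mathrm{load}(J)<d'$.

For all $j$ beyond some $j_0$, we have $b_j\ge1$, $x_j:=a_j/e_j\le\beta'$, and $a_j\ge\alpha'e_{j+1}$. The last inequality comes from $f_J(2^{1-e_{j+1}})=2^{a_j}$. Consequently,
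$$\frac{e_{j+1}}{e_j}\le\frac{x_j}{\alpha'}\le(1-x_j)^{-1/d'}=\Big(\frac{e_j}{b_j}\Big)^{1/d'}.$$
Taking logarithms, summing, and integrating by parts, we obtain
$$d'\ln e_m-O(1)\le\sum_{j_0<j\le m}\int_{b_j}^{e_j}\frac{\mathrm dt}t\le\int_1^{e_m}\frac{\mathrm dW_J(t)}t\le\frac{W_J(e_m)}{e_m}+\int_1^{e_m}\frac{W_J(t)}{t^2}\,\mathrm dt .$$
As $m\to\infty$, the right side is at most $(\mathrm{load}(J)+o(1))\ln e_m$. This is a contradiction.

For the converse, let $x=\min(\beta,d/(d+1))$, and choose $q$ with $(1-x)^{-1/d}<q<x/\alpha$. Take $e_j=\lceil q^j\rceil$ and $a_j=\lfloor xe_j\rfloor$, starting from a large index. Then $\alpha e_{j+1}\le a_j\le\beta e_j$, so $f_J$ lies between the two powers.

Within each residue class of $j$ modulo $d$, the intervals $[b_j,e_j]$ are disjoint, because $(1-x)q^d>1$. Their union has upper density $x/(1-q^{-d})<1$. Hence $\mathrm{load}(J)<d$, and Theorem 3.2 applies. ▮

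**Note:** By Theorem 3.1, any learner for a class of VC dimension at most $d$ that uses $O(\epsilon^{-\beta})$ labels can be replaced by one that keeps this bound and uses at most $\epsilon^{-\alpha_d(\beta)+o(1)}$ labels along a target-dependent sequence of accuracies tending to $0$. For example, $\alpha_1(1/2)=1/4$. The staircase of the tree of [1] oscillates between exactly the exponents $1/2$ and $1/4$, so that example oscillates as little as VC dimension one allows.

**Note:** The quantity $\alpha_d(\beta)$ increases strictly with $d$. For every $d$, there is therefore an exact rate that occurs in VC dimension $d+1$ and in no smaller dimension.

## 7 Conclusions

The exact rates of VC classes in the PAC-asymptotic model are the rates of finite load, and the VC dimension plays the role of the number of machines. This gives a precise form to the suggestion in [1] that slow problems are contrived. An exact rate without unbounded jumps is at most $\exp(O(\sqrt{\log(1/\epsilon)}))$, and any learner whose label complexity follows a power law can be improved.

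Several questions remain. When $\lambda(f)$ is a positive integer, our results place the smallest possible VC dimension at either $\lambda(f)$ or $\lambda(f)+1$, and we do not decide which. The learner of Section 4 knows $D$ and is not computationally efficient, and it would be interesting to know how much of Theorem 3.1 survives with a limited supply of unlabeled data. Finally, we do not know which exact rates are possible in the presence of label noise.
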